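# Tight Bounds on Trace Length, Time, and Alternation for a Maximal Fragment of the Interval Temporal Logic HS with Regular Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozzelli, Molinari, Montanari, and Peron proved that model checking (MC) for the fragment $\mathsf{A\bar AB\bar B\bar E}$ of HS with regular expressions is $\mathbf{AEXP_{pol}}$-complete. Let $m$ be the total size of the regular expressions in a formula, $h$ the nesting depth of its prefix modality, and $k$ its alternation depth. On a fixed Kripke structure, their algorithm inspects traces of length $2^{O((h+1)m^2)}$ and alternates at most $k+2$ times. We determine how far these bounds can be improved.

The trace length can be reduced to $2^{O(m^2+hm)}$. Over a suitable fixed structure, this is optimal for all $h\le 2^{\epsilon m}$, where $\epsilon>0$ is a constant. MC is complete, under polynomial-time reductions with linear output length, for alternating time $2^{O(n^2)}$ with $O(n)$ alternations. In particular, it cannot be solved in nondeterministic time $2^{o(n^2)}$. Finally, for each fixed $k$, MC is $\mathbf P^{\Sigma^{\mathrm{EXP}}_{k+2}}$-complete, so no alternation can be saved unless $\Sigma^{\mathrm{EXP}}_{k+2}=\Pi^{\mathrm{EXP}}_{k+2}$.

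## 1 Introduction

Model checking (MC) asks whether a finite description of a system meets a specification. When the specification concerns stretches of a computation, a natural language for it is Halpern and Shoham's interval temporal logic HS [8]. In the state-based semantics, the intervals are the finite paths, or traces, of a Kripke structure. Following Lomuscio and Michaliszyn [11], atomic properties of traces can be given by regular expressions.

Bozzelli, Molinari, Montanari, and Peron [2] (see also the journal version [3]) studied the syntactically maximal fragment $\mathsf{A\bar AB\bar B\bar E}$. Its modalities move to an adjacent trace, move to a prefix, or extend the trace on either side. They proved that its MC problem is complete for $\mathbf{AEXP_{pol}}$, that is, for exponential time with polynomially many alternations. Their upper bound has two quantitative ingredients.

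- The first is a *model-trace property*. Consider a structure with state set $S$, regular expressions of total size $m$, and formulas that nest the prefix modality at most $h$ times. Then every trace is indistinguishable from one of length at most $(|S|\,2^{4m^2})^{h+2}$. The proof uses an equivalence called *prefix bisimilarity*.
- The second is an exponential-time machine that alternates at most $k+2$ times on formulas of alternation depth $k$.

Completeness under polynomial reductions does not tell us whether either bound is accurate. For instance, it leaves open whether a formula of length $n$ can force counterexamples of length $2^{\Omega(n^3)}$, as the first bound allows.

The closest later work is by Bozzelli, Montanari, and Peron [5]. They prove exponential upper and lower bounds on minimal representatives of traces under the homogeneity assumption, where the parameter $m$ does not arise. Under the same assumption, Della Monica, Montanari, Puppis, and Sala [7] settled the complexity of satisfiability for the different fragment $\mathsf{BE}$. To our knowledge, the two bounds above have been neither improved nor matched.

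In this paper we obtain the tight bounds shown in Table 1.

**Table 1.** Bounds for $\mathsf{A\bar AB\bar B\bar E}$. The first two rows give the worst-case length of a shortest counterexample over a suitable fixed structure.

| | From [2] | This paper |
|---|---|---|
| Parameters $m$ and $h\le 2^{\epsilon m}$ | $2^{O((h+1)m^2)}$ | $2^{\Theta(m^2+hm)}$ |
| Formulas of length $n$ | $2^{O(n^3)}$ | $2^{\Theta(n^2)}$ |
| MC | $\mathbf{AEXP_{pol}}$-complete | complete for time $2^{O(n^2)}$ with $O(n)$ alternations, under linear reductions |
| MC, fixed alternation depth $k$ | at most $k+2$ alternations | $\mathbf P^{\Sigma^{\mathrm{EXP}}_{k+2}}$-complete |

Thus the factor $2^{\Theta(m^2)}$ has to be paid once, but not at every level of nesting. We also show that prefix bisimilarity does pay it at every level, so the improvement requires a coarser equivalence. The third row is an analogue of Berman's characterization of the theory of real addition [1]. That theory is also $\mathbf{AEXP_{pol}}$-complete, but its exponent is linear.

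Section 2 fixes notation. Section 3 proves the new model-trace property, and Section 4 gives the matching examples. Sections 5 and 6 deal with time and with alternation, respectively.

## 2 Preliminaries

### 2.1 Kripke structures and regular expressions

A finite *Kripke structure* $K$ consists of a set $S$ of states, a transition relation, an initial state, and a labelling $\mu$ of states by sets of proposition letters. A *trace* is a nonempty finite path. It is *initial* if it starts at the initial state. We write $\rho(1,x)$ for the prefix of $\rho$ of length $x$, and $\mathrm{Pref}(\rho)$ for the set of nonempty proper prefixes of $\rho$.

Regular expressions (REs) are built from $\varepsilon$ and propositional formulas by union, concatenation, and star. The size $|r|$ is the number of nodes of the syntax tree of $r$. A power $r^j$ abbreviates $j$ copies of $r$. Each $r$ has an equivalent nondeterministic automaton with at most $2|r|$ states. For a finite set $\mathsf{spec}$ of REs, $|\mathsf{spec}|$ is the sum of their sizes.

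For an alphabet $\Sigma$, let $K_\Sigma$ be the structure with state set $\Sigma$ and all possible transitions, in which every state is labelled by itself. Its traces are the nonempty words over $\Sigma$. We use letters and sets of letters as REs, and specify the initial state when it matters.

### 2.2 The logic and its complexity measures

Formulas of $\mathsf{A\bar AB\bar B\bar E}$ are built from REs by Boolean connectives and five modalities. A trace $\rho$ satisfies an RE $r$ if $\mu(\rho)$ belongs to the language of $r$. It satisfies $\langle X\rangle\psi$ if $\psi$ holds on some trace $\rho'$ as follows.

| $X$ | Condition on $\rho'$ |
|---|---|
| $A$ | $\rho'$ starts at the last state of $\rho$ |
| $\bar A$ | $\rho'$ ends at the first state of $\rho$ |
| $B$ | $\rho'\in\mathrm{Pref}(\rho)$ |
| $\bar B$ | $\rho'=\rho v$ with $v$ nonempty |
| $\bar E$ | $\rho'=u\rho$ with $u$ nonempty |

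As usual, $[X]\psi=\neg\langle X\rangle\neg\psi$, and subfragments are named by their modalities. A *counterexample* to $\varphi$ is an initial trace that falsifies it. We write $K\models\varphi$ if there is none. MC is the problem of deciding whether $K\models\varphi$.

The *length* of a formula is its number of symbols, with every occurrence of an RE written in full. Its *B-depth* is the nesting depth of $\langle B\rangle$ and $[B]$. Its *alternation depth* $\Upsilon$ is read off its positive normal form (PNF). It is the largest number of switches, along a branch, between existential and universal modalities for $\bar B$ and $\bar E$. As in [2], the other modalities are not counted.

Every state of an alternating Turing machine (ATM) [6] is either existential or universal, and an alternation is a switch between the two kinds. The class $\Sigma_j^{\mathrm{EXP}}$ consists of the languages of exponential-time ATMs that start existentially and alternate at most $j-1$ times. Its dual is $\Pi_j^{\mathrm{EXP}}$. We write $\mathbf{ATIME}(2^{O(n^2)},O(n))$ for the languages of ATMs with time $2^{O(n^2)}$ and $O(n)$ alternations. Reductions are polynomial-time and many-one. A reduction is *linear* if its output has length $O(n)$.

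## 3 A sharper model-trace property for $\mathsf{A\bar AB\bar B\bar E}$

Fix $K$ and $\mathsf{spec}$, and let $q=2|\mathsf{spec}|$. Consider the disjoint union of the automata for the members of $\mathsf{spec}$, which has at most $q$ states. Let $\Phi_h$ be the set of formulas over $\mathsf{spec}$ of B-depth at most $h$.

**Definition 1.** We write $\rho\approx_h\rho'$ if the two traces have the same first state and the same last state, and $u\rho v$ and $u\rho'v$ satisfy the same formulas of $\Phi_h$ whenever they are traces. The words $u$ and $v$ may be empty.

As in [2], the *summary* of $\rho$ records its two endpoints and the pairs of automaton states connected by a run over $\mu(\rho)$. We also use a smaller object. The *profile* of $\rho$ records its two endpoints and the set of automaton states from which $\mu(\rho)$ is accepted. The prefixes of one trace have at most $|S|2^{q^2}$ summaries, but at most $|S|2^q$ profiles.

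Profiles do not determine what happens when a trace is extended to the right. The idea of the proof is that they are nevertheless sufficient between two prefixes that have the same possible futures. Define
$$T_j(\rho)=\{(u,\psi)\mid \psi\in\Phi_j,\ u\rho\text{ is a trace, and }u\rho\models\psi\},$$
$$P_0(\rho)=\emptyset,\qquad P_{j+1}(\rho)=\bigcup_{\nu\in\mathrm{Pref}(\rho)}T_j(\nu),\qquad F_j(\rho)=\bigcup_{\nu\,:\,\rho\in\mathrm{Pref}(\nu)}T_j(\nu).$$
As $\rho$ is extended to the right, its past $P_j(\rho)$ can only grow, and its future $F_j(\rho)$ can only shrink.

**Lemma 2.** Suppose that $P_j(\rho)=P_j(\rho')$.

1. If $\rho$ and $\rho'$ have the same summary, then $\rho\approx_j\rho'$. In particular, $F_j(\rho)=F_j(\rho')$.
2. If they have the same profile and $F_j(\rho)=F_j(\rho')$, then $T_j(\rho)=T_j(\rho')$.

*Proof.* (1) We show by induction on $\psi\in\Phi_j$ that $u\rho v$ and $u\rho'v$ agree on $\psi$, for all $u$ and $v$. The summary settles the cases of REs, $\langle A\rangle$, and $\langle\bar A\rangle$. For Boolean connectives, $\langle\bar B\rangle$, and $\langle\bar E\rangle$, the induction hypothesis applies directly.

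Let $\psi=\langle B\rangle\chi$. A proper prefix of $u\rho v$ that satisfies $\chi$ is of one of three kinds.

- It is a prefix of $u$. Then it is also a proper prefix of $u\rho'v$.
- It is $u\nu$ with $\nu\in\mathrm{Pref}(\rho)$. Such a witness exists exactly when $(u,\chi)\in P_j(\rho)$, and $P_j(\rho)=P_j(\rho')$.
- It is $u\rho v'$, where $v'$ is a possibly empty proper prefix of $v$. Then $u\rho'v'\models\chi$ by induction.

The converse is symmetric.

(2) We use the same induction with $v$ empty. The profile settles REs, $\langle A\rangle$, and $\langle\bar A\rangle$. Boolean connectives, $\langle\bar E\rangle$, and $\langle B\rangle$ are treated as above, and the third kind of prefix does not occur. Finally, $u\rho\models\langle\bar B\rangle\chi$ exactly when $(u,\chi)\in F_j(\rho)$. ∎

Now fix a trace $\rho$, and identify each position $x$ with the prefix $\rho(1,x)$. Let $C(x,y)$ be the set of profiles of the positions $z$ with $x\le z<y$. An *$h$-chain* is a sequence of positions $x_0<\dots<x_{h+1}$ such that
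$$C(x_0,x_1)\supseteq C(x_1,x_2)\supseteq\dots\supseteq C(x_h,x_{h+1}).$$
Factorizations with decreasing alphabets come from Simon's study of subwords [13]. The binomial coefficient in Lemma 4 appears in that setting in the work of Masopust and Thomazo [12].

**Lemma 3.** If all positions of an $h$-chain have the same summary, then $\rho(1,x_h)\approx_h\rho(1,x_{h+1})$.

*Proof.* We show that $P_j(x_j)=P_j(x_{h+1})$ for $j=0,\dots,h$. The claim then follows from Lemma 2(1).

The case $j=0$ is trivial. Assume the equality for some $j<h$. Lemma 2(1) gives $F_j(x_j)=F_j(x_{h+1})$. By monotonicity, both $P_j$ and $F_j$ are constant on all positions from $x_j$ to $x_{h+1}$. By Lemma 2(2), on these positions $T_j$ depends only on the profile.

Since $C(x_{j+1},x_{h+1})\subseteq C(x_j,x_{j+1})$, every set $T_j(z)$ with $x_{j+1}\le z<x_{h+1}$ already occurs at a position before $x_{j+1}$. Hence $P_{j+1}(x_{j+1})=P_{j+1}(x_{h+1})$. ∎

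**Lemma 4.** Let $Y$ be a set of more than $\binom{c+h}{h}$ positions with $|C(\min Y,\max Y)|\le c$. Then $Y$ contains an $h$-chain.

*Proof.* We use induction on $c+h$. Since $|Y|\ge2$, we have $c\ge1$. If $h=0$, any two positions form a chain.

Otherwise, let $z$ be least such that $C(\min Y,z+1)=C(\min Y,\max Y)$. Let $Y_1=\{y\in Y\mid y\le z\}$ and $Y_2=Y\setminus Y_1$. Then $|C(\min Y_1,\max Y_1)|\le c-1$, so we are done by induction if $|Y_1|>\binom{c-1+h}{h}$.

If not, Pascal's rule gives $|Y_2|>\binom{c+h-1}{h-1}$, and $Y_2$ contains an $(h-1)$-chain. Putting $\min Y$ in front of it yields an $h$-chain. ∎

**Theorem 5.** Every trace is $\approx_h$-equivalent to a trace of length at most
$$\ell=|S|\,2^{q^2}\binom{|S|2^q+h}{h}\ \le\ |S|\,2^{q^2}\,(|S|2^q+1)^h .$$

*Proof.* If $|\rho|>\ell$, then more than $\binom{|S|2^q+h}{h}$ positions share a summary. By Lemma 4, they contain an $h$-chain. By Lemma 3, deleting the positions $x_h+1,\dots,x_{h+1}$ leaves a shorter equivalent trace. We repeat this step until the length is at most $\ell$. ∎

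For fixed $K$ and $\mathsf{spec}$, this bound is polynomial in $h$, whereas that of [2] is exponential in $h$.

## 4 Lower bounds on the length of traces

We show that both the binomial factor and the factor $2^{q^2}$ of Theorem 5 are needed, up to a constant factor in $q$.

### 4.1 The cost of nesting the prefix modality

We use the following words, in the style of [12]. Define $w_{N,h}$ over $\{0,\dots,N-1\}$ by
$$w_{0,h}=w_{N,0}=\varepsilon,\qquad w_{N+1,h+1}=w_{N,h+1}\cdot N\cdot w_{N+1,h}.$$
For a sequence $a$, let $e_w(a)$ be the length of the shortest prefix of $w$ that contains $a$ as a subsequence, or $\infty$ if there is none.

**Lemma 6.** For $w=w_{N,h}$, the function $e_w$ is finite and injective on the $\binom{N+h}{h}$ non-increasing sequences over $\{0,\dots,N-1\}$ of length at most $h$.

*Proof.* The base cases are trivial. In $w_{N+1,h+1}$, the sequences that avoid $N$ are matched within the first factor. Every other sequence starts with $N$. That letter is matched at the displayed occurrence, and the rest is matched within the last factor. Apply induction to the two factors. ∎

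**Proposition 7.** Over a fixed structure, for all $m,h\ge1$ there is a $\mathsf{B\bar E}$ formula with $|\mathsf{spec}|=O(m)$ and B-depth at most $h+3$ that holds on some initial trace, but on none shorter than $\binom{2^m+h-1}{h}$.

*Proof.* Let $\mathbb B=\{0,1\}$ and $\Sigma\supseteq\mathbb B\cup\{\#,\vdash_0,\vdash_1,\vdash_2,\vdash_3\}$. We use $K_\Sigma$ with initial state $\vdash_0$.

A *block* is a non-binary letter followed by $m$ bits. It denotes a number, most significant bit first. A *list of type $t$* is a word matching $l_t={\vdash_t}\mathbb B^m(\#\mathbb B^m)^*$. On a sequence of blocks, the RE
$$\mathit{neq}=\Sigma\,\mathbb B^*\big(0\,\Sigma^m(\Sigma^{m+1})^*1\ \cup\ 1\,\Sigma^m(\Sigma^{m+1})^*0\big)\,\mathbb B^*$$
says that the first and the last block denote different numbers. For $t\in\{1,2\}$, define
$$\begin{aligned}
\mathit{cnt}_{t,1}&=\Sigma^*l_t,\qquad \mathit{cnt}_{t,j+1}=\Sigma^*l_t\wedge\langle B\rangle \mathit{cnt}_{t,j},\\
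\mathit{at}_{t,j}&=\mathit{cnt}_{t,j}\wedge\neg \mathit{cnt}_{t,j+1},\\
\mathit{is}_{t,j}&=\langle\bar E\rangle\big({\vdash_3}\mathbb B^m\,l_2\,l_1(\varepsilon\cup l_0)\wedge\neg \mathit{neq}\wedge\langle B\rangle(\mathit{at}_{t,j}\wedge\neg \mathit{neq})\big),\\
\mathit{sub}_{t,0}&=\Sigma^*,\qquad \mathit{sub}_{t,j}=\langle B\rangle(\Sigma^*l_0\wedge \mathit{is}_{t,j}\wedge \mathit{sub}_{t,j-1}).
\end{aligned}$$

The formula $\mathit{at}_{t,j}$ says that the word ends with block $j$ of list $t$. On a word matching $l_2l_1(\varepsilon\cup l_0)$, the formula $\mathit{is}_{t,j}$ must prepend exactly one block, and that block must have the value of the last block. So it says that block $j$ of list $t$ precedes the last block and has the same value.

Consequently, on a prefix of a word matching $l_2l_1l_0$, the formula $\mathit{sub}_{t,j}$ says that the first $j$ values of list $t$ form a subsequence of the blocks of list $0$ that end before the last position. Next, let
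$$\begin{aligned}
\mathit{ok}_t&=\langle B\rangle \mathit{cnt}_{t,h}\wedge\neg\langle B\rangle\big({\vdash_t}(\mathbb B\cup\#)^*\wedge\Sigma^*0\Sigma^m1\wedge\neg(\Sigma^*1\Sigma^m0\,\mathbb B^*)\big),\\
\mathit{diff}&=\textstyle\bigvee_{j=1}^h\langle B\rangle(\mathit{at}_{1,j}\wedge\neg \mathit{is}_{2,j}).
\end{aligned}$$
Suppose that list $t$ comes first and is followed by another list. The second conjunct of $\mathit{ok}_t$ forbids a bit that rises from one block to the next while no more significant bit falls. Hence $\mathit{ok}_t$ says that list $t$ is non-increasing and has at least $h$ blocks. The formula $\mathit{diff}$ says that lists 1 and 2 differ within their first $h$ values.

The required formula is
$$l_0\wedge[\bar E]\Big(l_1l_0\wedge \mathit{ok}_1\to[\bar E]\big(l_2l_1l_0\wedge \mathit{ok}_2\wedge \mathit{diff}\to\langle B\rangle\neg(\mathit{sub}_{1,h}\leftrightarrow \mathit{sub}_{2,h})\big)\Big).$$
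It uses a constant number of distinct REs, each of size $O(m)$. The B-depths of $\mathit{at}_{t,j}$, $\mathit{is}_{t,j}$, and $\mathit{sub}_{t,j}$ are $j$, $j+1$, and $j+2$, so its B-depth is $h+3$.

By Lemma 6, the formula holds on the list that encodes $w_{2^m,h}$ followed by one more block. Conversely, suppose that it holds on a list with sequence of values $w$. Then $e_w$ is injective on the non-increasing sequences of length exactly $h$. On these it takes at most $|w|+1$ values. Hence $\binom{2^m+h-1}{h}\le|w|+1\le(m+1)|w|$, and the last number is the length of the list. ∎

The same words show that Theorem 5 fails for the equivalence used in [2]. Two traces are *$0$-prefix bisimilar* if they have the same summary. They are *$(j+1)$-prefix bisimilar* if, in addition, each proper prefix of either is $j$-prefix bisimilar to a proper prefix of the other.

**Proposition 8.** Over a fixed structure, for all $m,h\ge1$ there are a set $\mathsf{spec}$ of size $O(m)$ and a trace $\rho$ such that every trace $(h+1)$-prefix bisimilar to $\rho$ has length at least $\binom{2^{m^2}+h}{h}$.

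*Proof.* Let $M=\{\#,\dashv\}$ and $\Sigma=\mathbb B\cup M$. Encode the numbers below $N=2^{m^2}$ by the blocks matching $(\mathbb B^m\#)^{m-1}\mathbb B^m{\dashv}$. Let $\mathsf{spec}$ consist of $\Sigma^*{\dashv}$ and $r=(\Sigma^{m+1})^*\,1\,\mathbb B^*(M\mathbb B^*)^m$.

Let $v$ be a nonempty sequence of blocks, and let $1\le i,j\le m$. Then $0^{m+2-i}\,v\,\#^{j-1}$ matches $r$ exactly when bit $i$ of group $j$ of the last block is $1$. So the summary of a prefix of a sequence of blocks determines whether that prefix ends a block and, if so, the value of the block.

Let $\rho$ be the encoding of $w=w_{N,h}$ followed by $00$. For each sequence $a$ of Lemma 6, let $\nu_a\in\mathrm{Pref}(\rho)$ consist of the first $e_w(a)$ blocks and one more letter. Suppose that $\nu_a$ and $\nu_b$ are $h$-prefix bisimilar. Then any nested sequence of at most $h$ proper prefixes of one is matched, summary by summary, in the other. This gives $e_w(a)=e_w(b)$, and so $a=b$.

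Thus $\rho$ has $\binom{N+h}{h}$ proper prefixes that are pairwise not $h$-prefix bisimilar. The same is then true of every trace $(h+1)$-prefix bisimilar to $\rho$. ∎

### 4.2 Counters with quadratically many bits

We now describe counters with $2m^2$ bits by formulas of length $O(m)$. This is possible because extending a word on both sides lets two small REs constrain the same factor. A related quadratic exponent occurs in the state complexity of cyclic shift [9].

Let $W=2^{m^2}$. For $0\le j<W^2$, the *plain numeral* $\mathrm{num}(j)$ lists the $2m^2$ binary digits of $j$, least significant first. They are arranged in $2m$ *lines* of $m$ digits, with a semicolon between consecutive lines. The digits that change when $1$ is added are underlined. The numerals $\mathrm{num}'(j)$ and $\mathrm{num}''(j)$ have the same layout, but use two further copies of $\{0,1\}$ and no underlining.

Fix a finite set $\Gamma$ of *cells*. The alphabet $\Sigma$ consists of the set $D$ of all digits, the set $M=\Gamma\cup\{;,\vdash,\dashv,\Vdash\}$, and a padding letter $\square$. It does not depend on $m$. For $j<W^2$, let
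$$\mathrm{code}(c_0\cdots c_j)={\vdash}\,\mathrm{num}(0)\,c_0\,\mathrm{num}(1)\,c_1\cdots\mathrm{num}(j)\,c_j .$$
We call $i$ the *index* of the cell $c_i$. A factor of a word is *aligned* if its length is congruent to $1$ modulo $m+1$.

**Lemma 9.** Let $r$ be an RE over $\Sigma\setminus\{\square\}$. Over $K_\Sigma$, the property "some aligned factor matches $r$" is expressed:

1. by a $\mathsf{\bar B\bar E}$ formula of length $O(m+|r|)$, on the words matching $a\Delta^*b$, where $a,b\in M$ are given distinct letters and $\Delta=\Sigma\setminus\{a,b,\square\}$;
2. by a modality-free formula of length polynomial in $m+|r|$, on all words.

*Proof.* Let $s=(\Sigma^{m+1})^*$. For (1), take
$$\langle\bar E\rangle\langle\bar B\rangle\big(\square^+a\Delta^*b\,\square^+\ \wedge\ \Sigma s\ \wedge\ s\,r\,s\big).$$
The first conjunct ensures that only padding is added. The other two force the factor matching $r$ to be aligned. That factor contains no padding, so it lies in the original word. Conversely, given an aligned factor, we can pad both sides so that the parts before and after it match $s$.

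For (2), take the disjunction of $(\Sigma^is\,r\,\Sigma^js)\wedge(\Sigma^{i+j+1}s)$ over $0\le i,j\le m$. ∎

Let $\mathrm{id}$ be the identity on indices, and let $\mathrm{tr}(xW+y)=yW+x$ for $0\le x,y<W$. On numerals, $\mathrm{tr}$ exchanges the first $m$ lines with the last $m$ lines.

**Lemma 10.** Let $\pi\in\{\mathrm{id},\mathrm{tr}\}$ and $\diamond\in\Gamma$. Each of the following sets is defined by a $\mathsf{\bar B\bar E}$ formula of length $O(m)$:

- (a) the words $\mathrm{code}(v\diamond)$ such that $\diamond$ does not occur in $v$;
- (b) the words $\mathrm{code}(v){\dashv}$ with $|v|=W^2$;
- (c) the words ${\Vdash}\,\mathrm{num}'(a)\,\mathrm{code}(v)\,\mathrm{num}''(|v|){\dashv}$ with $|v|=\pi(a)$.

Modality-free formulas of length polynomial in $m$ define the set of all codes, the set (b), and

- (d) the words ${\Vdash}\,\mathrm{num}'(a)\,\mathrm{code}(v)$ with $|v|-1=\pi(a)$.

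*Proof.* An RE independent of $m$ checks the following conditions.

- The kinds of letters occur in the prescribed order.
- The digits of each plain numeral spell a word matching $\underline1^*(\varepsilon\cup\underline0\{0,1\}^*)$.
- The first plain numeral has value zero.
- No numeral follows a plain numeral consisting of ones. In (b), the last numeral consists of ones.

With $G=M\setminus\{;\}$, the two REs $(M\cup D^mM)^*$ and $(G\cup(D^+;)^{2m-1}D^+G)^*$ check that lines have $m$ digits and numerals have $2m$ lines.

In a word that passes these tests, consecutive lines are separated by exactly one letter. So a factor that starts and ends with a digit is aligned exactly when the two digits have the same place in their lines.

To enforce the increments, we forbid aligned factors matching $d\,D^*(MD^*)^{2m}\,d'$. Here $d$ is a plain digit, and $d'$ is a digit whose value differs from the one prescribed by $d$ and its underlining.

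In (c), we also forbid aligned factors matching $d\,D^*(MD^*)^{e}((MD^*)^{2m})^*\,d'$. Here $d$ is a primed digit and $d'$ is a doubly primed digit of the other value. We take $e=0$ for $\mathrm{id}$ and $e=m$ for $\mathrm{tr}$.

There are constantly many prohibitions. In (a)–(c), the first and last letters each occur only once, so Lemma 9(1) applies. For the modality-free formulas we use Lemma 9(2). In (d), the first and last numerals lie at known distances from the two ends, and we compare them digit by digit. ∎

We shall also need divisibility tests. For $1\le t\le m$, an index is divisible by $2^{tm}$ exactly when the first $t$ lines of its numeral are zero. Let $D_i$ be the set of digits of value $i$. The numerals with and without this property are picked out, respectively, by
$$(D_0^+;)^t(D\cup{;})^*\qquad\text{and}\qquad(\varepsilon\cup D^+;)^{t-1}D^*D_1(D\cup{;})^* .$$
Hence, on codes, a modality-free formula of length $O(m)$ can say that the cells from a given set occur exactly at the indices divisible by $2^{tm}$.

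**Theorem 11.** There are a Kripke structure $K$ and a constant $\epsilon>0$ for which the worst-case length of a shortest counterexample to an $\mathsf{A\bar AB\bar B\bar E}$ formula is:

1. $2^{\Theta(m^2+hm)}$ for formulas with $|\mathsf{spec}|\le m$ and B-depth at most $h$, uniformly for all large $m$ and $0\le h\le2^{\epsilon m}$;
2. $2^{\Theta(n^2)}$ for formulas of length at most $n$.

*Proof.* The upper bounds follow from Theorem 5. For the lower bounds, let $K=K_\Sigma$, where $\Sigma$ is the union of the alphabets of Proposition 7 and Lemma 10. The letters $\vdash_0$ and $\vdash$ are identified and serve as the initial state.

Negating the formula of Lemma 10(b) gives the bounds $2^{\Omega(n^2)}$ and $2^{\Omega(m^2)}$, already at B-depth $0$.

For $h\ge4$, negating the formula of Proposition 7 gives the bound $\binom{N+h-4}{h-3}\ge(N/h)^{h-3}$, where $N\ge2^{\delta m}$ for a constant $\delta>0$. With $\epsilon=\delta/2$, this is $2^{\Omega(hm)}$. The larger of the two bounds is $2^{\Omega(m^2+hm)}$. ∎

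## 5 $\mathbf{ATIME}(2^{O(n^2)},O(n))$-completeness of MC

**Theorem 12.** MC for $\mathsf{A\bar AB\bar B\bar E}$ is complete for $\mathbf{ATIME}(2^{O(n^2)},O(n))$ under linear reductions. Every language in this class has such a reduction that uses a fixed Kripke structure and $\mathsf{B\bar B\bar E}$ formulas.

*Proof of membership.* On inputs of length $n$, the bound $\ell$ of Theorem 5 is $2^{O(n^2)}$. Choose universally an initial trace of length at most $\ell$, and evaluate the PNF of the formula from the root. Disjunctions and existential modalities are existential choices, and their duals are universal choices.

By Theorem 5, a trace chosen for $A$ or $\bar A$, and a piece added for $\bar B$ or $\bar E$, can be taken of length at most $\ell$. There are $O(n)$ such steps, so all traces have length $O(n\ell)$. The time is polynomial in $n\ell$, and there are $O(n)$ alternations. ∎

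The rest of the section proves hardness.

### 5.1 Encoding computations

Let $I=\{\mathtt0,\mathtt1,\#,\diamond\}$, and let $R\subseteq I^*$ be decidable in polynomial time. The standard tableau encoding of a deterministic one-tape machine provides:

- a finite tile set $\mathcal T\supseteq I\cup\{\triangleright,\flat\}$ with a subset of accepting tiles;
- regular languages $H\subseteq\triangleright(\mathcal T\setminus\{\triangleright\})^*$ and $V\subseteq\mathcal T^*$;
- an integer $d\ge1$.

An *accepting tiling with input $v\in I^*$* is a $W\times W$ array $f$ of tiles whose rows are in $H$, whose columns are in $V$, whose first row matches $\triangleright v\,\flat^+$, and which contains an accepting tile. The encoding guarantees that such a tiling exists only if $v\in R$, and that it does exist if $v\in R$ and $W\ge(|v|+2)^d$.

(Outside the first row and column, a tile is a window of three symbols of a configuration. The language $H$ makes adjacent windows overlap and makes the last one end with a blank. The language $V$ makes the middle symbol follow from the tile above.)

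Take $\Gamma=\mathcal T^2$, and represent $f$ by the cells $c_{xW+y}=(f(x,y),f(y,x))$. We identify a tile $\tau$ with the cell $(\tau,\triangleright)$, so that the representation starts with $\triangleright v\,\flat$.

**Lemma 13.** The set of words $\mathrm{code}(c){\dashv}$ such that $c$ represents an accepting tiling is defined by each of two $\mathsf{B\bar B\bar E}$ formulas, both constructible in time polynomial in $m$:

1. a formula $\mathit{Tile}_R$ of length $O(m)$;
2. a formula $\mathit{Tile}^\exists_R$ whose PNF contains neither $[\bar B]$ nor $[\bar E]$.

*Proof.* Both formulas include the appropriate version of Lemma 10(b). Both also state that the first component of $c_j$ is $\triangleright$ exactly when $W$ divides $j$.

These cells cut $c$ into $W$ pieces. In each piece, the first components must spell a word of $H$ and the second components a word of $V$. This condition, the form of the first row, and the presence of an accepting tile are regular properties independent of $m$. It remains to state that
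$$c_j=(\sigma,\tau)\quad\text{implies}\quad c_{\mathrm{tr}(j)}=(\tau,\sigma).\tag{1}$$

*The first formula.* Let $\mathit{lt}_\pi$ be $\langle\bar B\rangle$ applied to the formula of Lemma 10(c). On the word ${\Vdash}\mathrm{num}'(a)\,\mathrm{code}(c_0\cdots c_j)$, it says that the counter can be continued up to $\pi(a)$. This holds exactly when $j<\pi(a)$. Put
$$\mathit{cell}_\pi(\gamma)=\langle B\rangle\big(\Sigma^*\gamma\wedge\neg \mathit{lt}_\pi\wedge[B](\Sigma^*\Gamma\to \mathit{lt}_\pi)\big).$$
This formula inspects the first cell at which $\mathit{lt}_\pi$ fails. So on ${\Vdash}\mathrm{num}'(a)\,\mathrm{code}(c){\dashv}$ it says that $c_{\pi(a)}=\gamma$.

Let $\mathit{adr}$ say that $\vdash$ occurs exactly once, and that the part before it is $\Vdash$ followed by a primed numeral. This is a conjunction of REs of total size $O(m)$. Then (1) is expressed by
$$[\bar E]\Big(\mathit{adr}\to\bigwedge_{\sigma,\tau}\big(\mathit{cell}_{\mathrm{id}}(\sigma,\tau)\to \mathit{cell}_{\mathrm{tr}}(\tau,\sigma)\big)\Big).$$

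*The second formula.* Let $\mathit{pos}_\pi$ be the modality-free formula of Lemma 10(d), and let $\zeta_{\sigma,\tau}$ be $\mathit{pos}_{\mathrm{tr}}\to\Sigma^*(\tau,\sigma)$. The formula
$$[B]\bigwedge_{\sigma,\tau}\Big(\Sigma^*(\sigma,\tau)\to\langle\bar E\rangle\big(\mathit{pos}_{\mathrm{id}}\wedge\zeta_{\sigma,\tau}\wedge[B]\zeta_{\sigma,\tau}\big)\Big)$$
visits each cell $c_j$ and prepends ${\Vdash}\mathrm{num}'(j)$. It then checks (1) whenever $\mathrm{tr}(j)\le j$. This suffices because $\mathrm{tr}$ is an involution. ∎

### 5.2 Encoding alternation

We must simulate linearly many moves with a constant number of symbols per move. The danger is that one player makes several moves in a single extension. We therefore let the two players write on opposite sides of the word, so that each player's moves can be counted once, at the end.

*Proof of hardness in Theorem 12.* Let $L\subseteq\{\mathtt0,\mathtt1\}^*$ be accepted by a binary-branching ATM in time $2^{cn^2}$, for an integer $c\ge1$. We may assume that its computations consist of $k=cn$ pairs of phases, each pair being a universal phase followed by an existential one. Phases may be empty.

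Let $R$ consist of the words
$$x\mathtt1\mathtt0^j\,\#\,y_k\,\#\cdots\#\,y_1\diamond z_1\,\#\cdots z_k\,\#\tag{2}$$
such that:

- $k=c|x|$, and the $2k+1$ binary segments have a common length;
- the machine accepts $x$ within that many steps when it takes its choices in the $i$-th pair of phases from $y_i$ and $z_i$.

The language $R$ is decidable in polynomial time. Let $d$ be its constant from Section 5.1.

Given $x$ of length $n\ge1$, put $t=(c+1)n$, $m=2dt$, and $U=2^{tm}$. Then $m=O(n)$, $U>2^{cn^2}$, and $W=U^{2d}$. From now on, segments have length $U-1$. Thus $x\in L$ exactly when
$$\forall y_1\exists z_1\cdots\forall y_k\exists z_k:\ \text{the word (2) belongs to }R.\tag{3}$$
The word (2) has length $(2k+1)U\le U^2-2$. So it belongs to $R$ exactly when it is the input of an accepting tiling.

*The formula.* Let $\mathit{fair}$ say that $\diamond$ occurs exactly once, and that it ends a proper prefix of the form
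$$\mathrm{code}(\triangleright\,x\mathtt1\mathtt0^j\,\#\,y_k\cdots\#\,y_1\,\diamond)$$
with all segments of length $U-1$. This takes length $O(n)$. Indeed, under $\langle B\rangle$ we conjoin three tests:

- the formula of Lemma 10(a);
- an RE saying that the cells spell a word matching $\triangleright x\mathtt1\mathtt0^*(\#\{\mathtt0,\mathtt1\}^*)^k\diamond$;
- the test that non-binary cells occur exactly at the indices divisible by $U$.

Let $\Delta$ consist of the plain digits, the semicolon, and the cells $\mathtt0,\mathtt1,\#$. Define
$$\begin{aligned}
\theta_0&=[\bar E](\mathit{fair}\to\langle\bar B\rangle \mathit{Tile}_R),\\
\theta_{i+1}&=[\bar E]\big(\#\Delta^*{\diamond}\Delta^*\to\langle\bar B\rangle(\Delta^*{\diamond}\Delta^*\#\wedge\theta_i)\big).
\end{aligned}$$
Let $\varphi_x$ be $\diamond\to\theta_k$, and make $\diamond$ the initial state of $K_\Sigma$. The length of $\varphi_x$ is $O(n)$, and $K_\Sigma$ depends only on $L$.

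*Correctness.* The formula describes a game that starts from the word $\diamond$. In each of $k$ rounds, Left prepends a word beginning with $\#$, and Right appends a word ending with $\#$. Left then makes a closing extension. She wins if $\mathit{fair}$ holds and $\langle\bar B\rangle \mathit{Tile}_R$ fails. We have $K_\Sigma\models\varphi_x$ exactly when Right has a winning strategy.

For $v$ of the form (2), cut $\mathrm{code}(\triangleright v)$ before each $\#$ to the left of $\diamond$ and after each $\#$ to its right. This gives
$$\alpha\,\beta_k(y_k)\cdots\beta_1(y_1)\diamond\gamma_1(z_1)\cdots\gamma_k(z_k),$$
where each piece depends only on its subscript and its displayed argument. Call a move in round $i$ *proper* if it has the form $\beta_i(y)$ for Left, or $\gamma_i(z)$ for Right.

Each of Left's $k$ moves begins with $\#$, and $\mathit{fair}$ allows exactly $k$ such letters on her side. Hence she can make $\mathit{fair}$ true exactly when all her moves were proper, and she does so by closing with $\alpha$.

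Suppose that $\mathit{fair}$ holds and that the word extends to the code of an accepting tiling with input $v$. No blank has been written yet, so the current cells form a prefix of $\triangleright v$. Since $v\in R$, it has exactly $k$ segments after $\diamond$, each of length $U-1$. Each of Right's $k$ moves ends with $\#$. Hence all his moves were proper, and the current word is $\mathrm{code}(\triangleright v)$.

It follows that, given $\mathit{fair}$, the formula $\langle\bar B\rangle \mathit{Tile}_R$ holds exactly when Right's moves were proper and the resulting word (2) is in $R$.

If (3) holds, Right follows a winning strategy for (3) as long as Left moves properly, and plays arbitrary legal moves afterwards. If (3) fails, Left follows her winning strategy as long as Right moves properly, plays arbitrary proper moves afterwards, and closes with $\alpha$. In each case that player wins. Thus $K_\Sigma\models\varphi_x$ if and only if $x\in L$. ∎

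**Corollary 14.** There is a fixed Kripke structure over which no ATM decides MC for $\mathsf{B\bar B\bar E}$ in time $2^{o(n^2)}$ with $o(n)$ alternations. In particular, no deterministic or nondeterministic machine does so in time $2^{o(n^2)}$.

*Proof.* Consider the ATM that, on an input $1^j0e$ of length $n$, simulates the dual of the machine with code $e$ on that input. The simulation is cut off after $2^{n^2}$ steps or $n$ alternations. The language of this ATM belongs to $\mathbf{ATIME}(2^{O(n^2)},O(n))$. Taking $j$ large shows that it differs from the language of every ATM with time $2^{o(n^2)}$ and $o(n)$ alternations. Now apply Theorem 12 to this language. ∎

## 6 The complexity of MC at fixed alternation depth

**Theorem 15.** Fix $k\ge0$, and consider formulas with $\Upsilon\le k$. Then MC is

1. $\Pi^{\mathrm{EXP}}_{k+2}$-complete for $\mathsf{B\bar B\bar E}$;
2. $\mathbf P^{\Sigma^{\mathrm{EXP}}_{k+2}}$-complete for $\mathsf{A\bar AB\bar B\bar E}$.

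*Proof of membership.* We use the evaluation method of [2]. Let $\mathcal E_0=\mathcal U_0$ be the set of $\mathsf B$ formulas in PNF. Let $\mathcal E_{j+1}$ be the closure of $\mathcal U_j$ under $\wedge$, $\vee$, $\langle B\rangle$, $[B]$, $\langle\bar B\rangle$, and $\langle\bar E\rangle$. Define $\mathcal U_{j+1}$ dually.

To verify a formula of $\mathcal E_{j+1}$ on a trace of exponential length, keep a list of obligations, each consisting of a formula and a trace. Resolve disjunctions and existential modalities by guessing, with extensions bounded by Theorem 5. Resolve conjunctions and $[B]$ by listing all the resulting obligations.

After exponentially many steps, only formulas of $\mathcal U_j$ remain. If $j=0$, evaluate them deterministically. Otherwise, choose one universally and continue with the dual procedure. In total, this uses $j+1$ quantifier blocks.

The PNF of a $\mathsf{B\bar B\bar E}$ formula with $\Upsilon\le k$ belongs to $\mathcal U_{k+2}$. The choice of the initial trace merges with the first universal block, which proves membership in (1).

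For (2), the truth of a subformula headed by a modality for $A$ or $\bar A$ depends on a single state. We tabulate these values from the innermost subformulas outwards, treating earlier entries as atoms. By the preceding argument and duality, each entry takes one query to a $\Sigma^{\mathrm{EXP}}_{k+2}$ oracle. One further query decides the whole formula. ∎

*Proof of hardness in (1).* Let $L\in\Pi^{\mathrm{EXP}}_{k+2}$, and fix an ATM for it. Consider the words
$$x\mathtt1\mathtt0^j\#y_1\#\cdots y_{k+2}\#$$
whose binary segments have a common length. Let $R$ consist of those for which the machine, taking its choices in phase $i$ from $y_i$, halts on $x$ within that many steps and accepts (if $k$ is even) or rejects (if $k$ is odd).

For inputs of length $n$, put $m=2dt$ and $U=2^{tm}$ as before. Here $t$ is polynomial in $n$, and large enough for $U$ to exceed the running time, $n+1$, and $k+4$.

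Let $g_i$ define the words $\mathrm{code}(\triangleright x\mathtt1\mathtt0^j\#y_1\#\cdots y_i\#)$ in which $x$ is any word of length $n$ and all segments have length $U-1$. We say that such a word *carries* $x$. By Lemma 10 and the divisibility test, $g_i$ can be taken modality-free and of polynomial length. For $2\le i\le k+2$, define
$$\eta_{k+2}=\begin{cases}\langle\bar B\rangle \mathit{Tile}^\exists_R&k\text{ even},\\ \neg\langle\bar B\rangle \mathit{Tile}^\exists_R&k\text{ odd},\end{cases}\qquad
\eta_{i-1}=\begin{cases}\langle\bar B\rangle(g_i\wedge\eta_i)&i\text{ even},\\ [\bar B](g_i\to\eta_i)&i\text{ odd}.\end{cases}$$

Each guarded extension chooses exactly one segment. The last extension cannot lengthen the input of the tiling, because every word of $R$ ends with its $(k+3)$-th letter $\#$. Hence
$$x\in L\iff\eta_1\text{ holds on every trace that satisfies }g_1\text{ and carries }x.\tag{4}$$

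In PNF, the extension modalities of $\eta_{k+2}$ are of the same kind as the one that chooses $y_{k+2}$. So $\Upsilon(\eta_1)=k$. Carrying $x$ is described by an RE of polynomial size. With initial state $\vdash$, the right-hand side of (4) is therefore an instance of MC. ∎

*Proof of hardness in (2).* We pass oracle answers between nested modalities through the states of the structure. This follows the $\mathbf P^{\mathbf{NP}}$-hardness proofs in [4, 10].

Consider a polynomial-time machine with an oracle $O\in\Sigma^{\mathrm{EXP}}_{k+2}$. We may assume that on input $x$ it asks exactly $p=p(|x|)\ge1$ queries, whatever the answers, for an increasing polynomial $p$. We may also assume that it accepts exactly when the last answer is $1$. Let $b_1,\dots,b_p$ be the true answers.

Call $z\in\{0,1\}^p$ *safe* if, when the machine is given the answers $z$, every query answered by $1$ belongs to $O$. Then
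$$b_i=1\iff\text{some safe }z\text{ has }z_i=1\text{ and satisfies }(z_j=0\Rightarrow b_j=0)\text{ for all }j<i.\tag{5}$$
From left to right, take $z=b$. From right to left, induction gives $z_j=b_j$ for all $j\le i$. Indeed, if the earlier answers agree, then query $j$ is the true one. Safety covers the case $z_j=1$, and the hypothesis covers the case $z_j=0$.

The set of words $xz$ with $z$ safe belongs to $\Sigma^{\mathrm{EXP}}_{k+2}$. Apply the previous construction to its complement, for inputs of length $|x|+p$. By (4), $z$ is safe exactly when some trace carrying $xz$ satisfies $g_1\wedge\neg\eta_1$.

Take the structure with states $\Sigma\times\{1,\dots,p\}$, all transitions, and any initial state. Label $(a,i)$ by the letter $a$ and the *colour* $i$. A formula that does not mention colours has the same value on a trace as on its projection to $K_\Sigma$.

In a trace satisfying $g_1$, the cell holding $z_j$ lies at a known, polynomially bounded position. The following properties therefore have modality-free definitions of polynomial length, where $i$ denotes the colour of the first state.

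- $\mathit{same}$: the last state has colour $i$.
- $\mathit{ask}$: the trace satisfies $g_1$ and carries $xz$ for some $z$ with $z_i=1$, and for every $j$ the cell holding $z_j$ has colour $j$.
- $\mathit{zero}$: for some $j<i$, the trace ends at the position reserved for $z_j$, with the cell $\mathtt0$.

Let $\chi_0$ be false, and let
$$\chi_{l+1}=\langle A\rangle\Big(\mathit{same}\wedge\langle A\rangle\big(\mathit{ask}\wedge\neg\eta_1\wedge[B](\mathit{zero}\to\neg\chi_l)\big)\Big).$$
We claim that, on a trace whose last state has colour $i\le l$, the formula $\chi_l$ holds exactly when $b_i=1$. The claim is vacuous for $l=0$. In $\chi_{l+1}$, the first $\langle A\rangle$ must lead to the state $(\vdash,i)$. The second chooses a safe $z$ with $z_i=1$. By induction, the last conjunct says that $b_j=0$ whenever $j<i$ and $z_j=0$. So the claim follows from (5).

The machine therefore accepts $x$ exactly when the structure satisfies "if the last colour is $p$, then $\chi_p$". This formula has polynomial length, since $\chi_l$ occurs once in $\chi_{l+1}$. Its alternation depth is $k$, since every branch enters at most one copy of $\eta_1$. ∎

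**Corollary 16.** Fix $k\ge0$. Suppose that an exponential-time ATM with at most $k+1$ alternations decides MC for the $\mathsf{A\bar AB\bar B\bar E}$ formulas with $\Upsilon\le k$. Then $\Sigma^{\mathrm{EXP}}_{k+2}=\Pi^{\mathrm{EXP}}_{k+2}$.

*Proof.* The problem would belong to one of these two classes. By Theorem 15, it is hard for both. ∎

## 7 Conclusions and future work

We have determined how far the two bounds of [2] can be improved. The exponent of the model-trace property drops from cubic to quadratic, and examples over a fixed structure show that it drops no further. The same quadratic exponent characterizes the complexity of MC under linear reductions. The number of alternations is already optimal, unless a level of the exponential hierarchy is closed under complement.

By reversing traces, Theorem 5 carries over to the symmetric fragment $\mathsf{A\bar AE\bar B\bar E}$, with suffixes in place of prefixes. Theorem 12 and Corollary 14 carry over as well, because the game of Section 5.2 starts from a one-letter trace.

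Two quantitative questions remain. One is the best constant in the exponent of Theorem 11. The other is the least running time that can be achieved with only $k+2$ alternations, since our $2^{O(n^2)}$-time algorithm may alternate linearly often even when $\Upsilon$ is fixed.
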